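# Point-Based Successor Feature Sets: How Many Directions Are Needed?

Claude

*Autonomous unpublished manuscript*

## Abstract

Successor feature sets let an agent plan for all linear rewards at once. Brantley, Mehri, and Gordon (2021) compute them by point-based backups, which keep one extreme point for each of $n$ Gaussian directions. However, they do not determine how large $n$ must be. Let $H=1/(1-\gamma)$, and treat the number of features $d$ and the largest rank $\nu$ of a transition operator as constants. For $H\ge16$ and errors $\epsilon$ up to a small constant times $H$, we construct POMDPs with $O(\log H)$ states on which the method needs
$$\Omega\big((H^{3/2}/\epsilon)^{d-1}\,(H^2/\epsilon)^{d(\nu-1)}\big)$$
directions, however long it runs. We show that this many suffice in every $k$-state POMDP, up to a logarithmic factor and a factor $k^{d(\nu-1)}$. In MDPs the latter factor is 1, and the horizon exponent is $3/2$, where the contraction argument gives $2$. We also show that any list of directions chosen before seeing the model needs $\Omega((H/\epsilon)^{d-1}(H^2/\epsilon)^{\nu-1})$ entries. A list of rank-one products attains this bound, up to a logarithmic factor and a factor $k^{\nu-1}$.

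## 1 Introduction

We study the cost of computing a *successor feature set*, the convex set of matrices that records the discounted features of every policy from every state. Brantley, Mehri, and Gordon (2021), whom we call BMG, introduced this set and a Bellman backup for it. To keep the backup tractable, they draw a list of random directions and discard every point that is not extreme in one of them. Their experiments identify the number of retained points as the main obstacle to scaling.

The natural way to bound this number is by contraction. Discounted features have size up to $H=1/(1-\gamma)$, so directions spaced $\delta$ apart lose $O(\delta H)$ per backup and $O(\delta H^2)$ in total. There are two ways to try to do better: sharpen the analysis, or choose better directions. We find how far each one goes.

Roughly, a direction specifies both a reward and a belief, and errors in these two parts accumulate differently. Missing the belief by $\delta$ can cost $\delta H^2$, but missing the reward by $\delta$ costs only $O(\delta H^{3/2})$. A single family of environments shows that both rates occur, and that they occur together. The same family gives a lower bound for every list of directions fixed in advance.

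To summarize, our contributions are: an error bound that separates reward resolution from belief resolution; upper and lower bounds on the number of Gaussian directions; and upper and lower bounds for the best model-independent directions. For fixed feature dimension and rank, each pair of bounds matches up to logarithmic factors in MDPs, and up to logarithmic factors and a fixed power of the number of states in POMDPs. All of these are worst-case results, and we do not treat directions that adapt to the model.

## 2 Background and Notation

### POMDPs

Our environment has $k$ states, $A$ actions, $O$ observations, and discount $\gamma\in[0,1)$. The entry $[T_{ao}]_{s's}$ is the probability of moving from $s$ to $s'$ and observing $o$ under action $a$. Column $s$ of $F_a\in\mathbb R^{d\times k}$ is the one-step feature vector, which we assume has Euclidean norm at most 1. We write
$$\nu=\max_{a,o}\operatorname{rank}T_{ao}.$$
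In an MDP the observation reveals the next state, so $\nu=1$.

We use $|\cdot|$ for the Euclidean norm and $\mathbf 1$ for the all-ones vector. Sums of sets are Minkowski sums, and $h_K(y)=\max_{z\in K}y\cdot z$ is the support function of $K$. The symbol $C$ and all asymptotic notation hide constants that depend only on $d$ and $\nu$.

### Point-Based Backups

The successor feature sets satisfy $\Phi^{(0)}=\{0\}$ and
$$\Phi^{(t+1)}=\operatorname{conv}\bigcup_a\Big[F_a+\gamma\sum_o\Phi^{(t)}T_{ao}\Big].$$
They converge to a set $\Phi$. The optimal value for reward weights $r$ at belief $q$ is $V^*(r,q)=\max_{\psi\in\Phi}r^T\psi q$. We write $V^{(t)}$ for the same maximum over $\Phi^{(t)}$.

BMG's implementation fixes directions $m_1,\dots,m_n\in\mathbb R^{d\times k}$. It starts from $B_0=\{0\}$ and repeats
$$S^t_{ao}=\Big\{\arg\max_{S\in B_tT_{ao}}\langle m_i,S\rangle\ :\ i=1,\dots,n\Big\},$$
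$$B_{t+1}=\operatorname{conv}\bigcup_a\Big[F_a+\gamma\sum_o\operatorname{conv}S^t_{ao}\Big].$$
Only the sets $S^t_{ao}$ are stored. For definiteness we break ties lexicographically, although our upper bounds hold for any rule. BMG use *Gaussian directions*, whose entries are independent standard normals. (They also normalize each direction, which does not change the maximizers.)

We read off the value $V_t(r,q)=\max_{\psi\in B_t}r^T\psi q$, along with an action whose term in the union attains it. By induction $B_t\subseteq\Phi^{(t)}$. So $V_t\le V^{(t)}$, and every column of every matrix in $B_t$ has norm at most $H$.

We call a run **$\epsilon$-accurate** if
$$|V_t(r,q)-V^*(r,q)|\le\epsilon+\gamma^tH$$
for all $t$, unit vectors $r$, and beliefs $q$. Equivalently, $B_tq$ is within that Hausdorff distance of $\Phi q$, the set of targets available for feature matching.

We say that a run **fails by $\epsilon$** if there are a unit $r$ and a belief $q$ such that, at every iteration $t\ge1$:

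- $V_t(r,q)\le V^*(r,q)-\epsilon$, and
- the action read off at $(r,q)$ loses at least $\epsilon$, even if we act optimally afterward.

| Symbol | Meaning |
|---|---|
| $d,\ k$ | number of features, states |
| $\nu$ | largest rank of a transition operator |
| $H$ | effective horizon $1/(1-\gamma)$ |
| $n$ | number of directions |
| $B_t,\ V_t$ | computed set and value after $t$ backups |
| $N_{\rm Gauss}$ | $(H^{3/2}/\epsilon)^{d-1}(H^2/\epsilon)^{d(\nu-1)}$ |
| $N_{\rm best}$ | $(H/\epsilon)^{d-1}(H^2/\epsilon)^{\nu-1}$ |

*Table 1: Symbols used throughout.*

## 3 Reward Resolution and Belief Resolution

To plan for reward $y$ at belief $q$, we would like the list to contain the direction $yq^T$. We measure two separate ways of missing it. Let $\|\cdot\|$ denote the sum of the Euclidean norms of a matrix's columns.

Call the list **$(\delta_1,\delta_2)$-dense** if there are numbers $e_{ao}\ge0$, with $\sum_oe_{ao}\le\delta_2$ for each $a$, that have the following property. For every $a,o$, every belief $q$ with $T_{ao}q\ne0$, and every unit $y$, there are an index $i$, a scale $\mu>0$, and a unit $y'$ with
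$$|y'-y|\le\delta_1,\qquad\big\|(\mu m_i-y'q^T)T_{ao}^T\big\|\le e_{ao}.\tag{1}$$

**Theorem 1.** *In any POMDP, if the directions are $(\delta_1,\delta_2)$-dense with $\delta_1>0$, then for all $t$, unit $r$, and beliefs $q$,*
$$0\le V^{(t)}(r,q)-V_t(r,q)\le8d^{5/4}\delta_1H^{3/2}+8\delta_2H^2.$$

To see where the exponent $3/2$ comes from, note that using a slightly wrong reward is costly only where the value function bends sharply as a function of the reward. A convex Lipschitz function cannot bend sharply everywhere. If we average over rewards within distance $\rho$ of $r$, the loss per backup is only $O(\delta_1^2H/\rho)$. We can carry this average through all the backups and pay $O(\rho H)$ once to remove it. The two costs balance at $\rho\approx\delta_1\sqrt H$.

The averaging is only part of the analysis; the algorithm is unchanged. Proofs of this and all later results are in the supplementary material.

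## 4 Gaussian Directions

A Gaussian direction has to match $d-1$ reward coordinates to within $\delta_1$, and $d(\nu-1)$ further coordinates to within about $\delta_2$. Theorem 1 then suggests that we need $N_{\rm Gauss}$ directions. Our main result is that this count cannot be improved.

**Theorem 2.** *Fix $d,\nu\ge1$.*

*(a) Let $0<\epsilon\le H$ and $0<\zeta<1$. In any POMDP of rank $\nu$, a run with*
$$n\ge C\,k^{d(\nu-1)}N_{\rm Gauss}\log\frac{2kAOH^2}{\epsilon\zeta}$$
*Gaussian directions is $\epsilon$-accurate with probability at least $1-\zeta$.*

*(b) Let $H\ge16$ and $0<\epsilon\le H/(32d^{3/2})$, and let $M\ge1$ be an integer. There is a POMDP of rank $\nu$, with $2M\nu+2d+1$ states, $2M+2d+1$ observations, and $O(H^{(d-1)/2})$ actions, on which a run with*
$$n\le C^{-1}H^{-2d/M}N_{\rm Gauss}$$
*Gaussian directions fails by $\epsilon$ with probability at least $1-1/H$. If $\nu=1$, this POMDP is an MDP.*

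Taking $M=\lceil\log_2H\rceil$ bounds $H^{-2d/M}$ below by a constant and gives $k=O(\log H)$. On environments of this size, the two bounds differ by a factor polylogarithmic in $H$ and $H/\epsilon$.

## 5 Other Directions

We can save directions by making them agree exactly on the reward. Given unit vectors $r_j\in\mathbb R^d$ and vectors $u_l\in\mathbb R^k$, their *product list* consists of all the matrices $r_ju_l^T$.

**Theorem 3.** *Fix $d,\nu\ge1$.*

*(a) Let $0<\epsilon\le H$ and $0<\zeta<1$. There is a random product list of length at most*
$$C\,k^{\nu-1}N_{\rm best}\log\frac{2kAOH^2}{\epsilon\zeta},$$
*chosen without looking at the transitions or features, such that in any POMDP of rank $\nu$ and the given size, the run is $\epsilon$-accurate with probability at least $1-\zeta$.*

*(b) Let $H\ge16$, $0<\epsilon\le H/(32d^{3/2})$, and $k=2\nu+2d+1$. For every distribution over lists of at most $N_{\rm best}/C$ directions in $\mathbb R^{d\times k}$, there is a $k$-state POMDP of rank $\nu$, with $O(H^{(d-1)/2})$ actions, on which the run fails by $\epsilon$ with probability at least $1/2$. If $\nu=1$, this POMDP is an MDP.*

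Part (a) is the standard analysis of point-based value iteration (PBVI), applied separately to each reward $r_j$. Its proof never uses a point retained for one reward to help another. Part (b) shows that, with directions fixed in advance, such sharing cannot improve the worst-case exponents of $H$ or $1/\epsilon$.

Ignoring logarithms and powers of $k$, the most that a new model-independent sampling rule can save over Gaussian directions is therefore
$$N_{\rm Gauss}/N_{\rm best}=H^{(d-1)/2}\,(H^2/\epsilon)^{(d-1)(\nu-1)}.$$
Product lists achieve this saving.

## 6 A Trap for Point-Based Backups

Both lower bounds use the same environment. The agent may either wait or take one of many exits. Waiting forever beats every exit by about $\epsilon$, but each wait contributes only about $\epsilon/H$ of this advantage. We arrange the exits so that pruning removes more than that on each wait.

### Parameters

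Let $p=d-1$. The environment depends on a number of copies $M$, a reward offset $x\in[0,1]^p$, and a distribution $\bar q$ on $\{1,\dots,\nu\}$. Set
$$\beta=\gamma^2,\qquad\Delta=\sqrt d\,\epsilon,\qquad R=\frac H{32d},\qquad L=\Big\lfloor\frac{\sqrt H}4\Big\rfloor,$$
$$b=9d\Delta,\qquad\eta=\frac{2\Delta}{L^2},\qquad\delta=\frac{\eta L}R,\qquad\sigma=\frac\eta R.$$
Under the assumptions of the lower bounds, $\Delta\le R$ and $L\ge\max(1,\sqrt H/8)$. Hence
$$\delta=\Theta(\epsilon/H^{3/2}),\qquad L\delta=\Theta(\epsilon/H),\qquad\sigma=\Theta(\epsilon/H^2).$$

### Exits

For each $c\in\{-L-2,\dots,L+2\}^p$, define two points of $\mathbb R^d$:
$$\phi_c=\frac RL\sum_{\alpha=1}^pc_\alpha(e_{\alpha+1}-x_\alpha e_1),\qquad z_c=\phi_c+\Big(b-\frac\eta2|c|^2\Big)e_1.$$
(If $p=0$ there is a single index, $c=0$.) For $\alpha\le d$ and $l<\nu$, let $E_{\alpha l}=e_\alpha(e_l-\bar q_l\mathbf 1)^T\in\mathbb R^{d\times\nu}$, so that $E_{\alpha l}\bar q=0$. The *menu* $\mathcal U\subset\mathbb R^{d\times\nu}$ contains three kinds of matrices:

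- *floors* $\phi_c\mathbf 1^T$;
- *roofs* $z_c\mathbf 1^T$;
- *bets* $(z_c-\eta e_1)\mathbf 1^T\pm RE_{\alpha l}$.

A bet is a roof plus a large fair wager on a hidden variable, minus a small fee. Since $L+2\le3L$, each roof lies above its floor by
$$b-\tfrac\eta2|c|^2\ge9d\Delta-9p\Delta\ge\eta.\tag{2}$$
Every column of every menu item has $\ell_1$ norm at most $6pR+9dR+R\le H/2$.

### Dynamics

For each $j\le M$ there is a *choice block* and a *relay block*. Each block has $\nu$ states, numbered in order of a hidden value $l$. There are also $2d$ *payout states*, labeled $\pm e_\alpha$, and an absorbing sink with zero features. The observation names the block, payout state, or sink just entered, and never reveals $l$.

There is one action *wait*, and one *exit* for each $U\in\mathcal U$.

- In a choice block, waiting gives zero features. It moves to a uniformly random relay block and redraws $l$ from $\bar q$.
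- In a choice block, exit $U$ gives features $f=(1-\beta)Ue_l$. It moves to payout state $\operatorname{sign}(f_\alpha)e_\alpha$ with probability $\gamma|f_\alpha|$, and otherwise to the sink.
- In relay block $j$, every action gives features $(1-\beta)g/\gamma$, where $g=(b+\Delta)e_1$. It moves to choice block $j$ and preserves $l$.
- In a payout state, every action gives the state's label as features. The process stays there with probability $\gamma$, and otherwise moves to the sink.

Since $1-\beta<2/H$, these probabilities are valid and all features have norm at most 1. The operators for entering a choice block have rank $\nu$, and all others have rank at most 1.

From a choice block, waiting forever has successor features $g$. Exit $U$ has $t$-step successor feature matrix $\lambda_tU$, where
$$\lambda_t=1-\beta^t.$$
Under reward $(1,x)$ and hidden distribution $\bar q$, waiting forever is worth $b+\Delta$, and the best exit is worth $b$.

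### Blind Copies

Let $J_j,J'_j\in\mathbb R^{k\times\nu}$ select the columns of choice block $j$ and relay block $j$. The operator for entering choice block $j$ is $J_j{J'_j}^T$ under every action. So the algorithm prunes $B_tJ_j$ using the *block directions* $m_iJ'_j$. If one of these is zero, the tie rule returns a maximizer for $e_1e_1^T$, and we treat the block direction as $e_1e_1^T$.

Say that a block direction $X$, with row sums $w=X\mathbf 1$, **sees** $c\in\{-L,\dots,L\}^p$ if $w_1>0$ and
$$\Big|\frac{w_{\alpha+1}}{w_1}-x_\alpha-\delta c_\alpha\Big|\le\frac{3\delta}2\quad(\alpha\le p),\qquad|X_{\alpha l}-\bar q_lw_\alpha|\le\sigma w_1\quad(\alpha\le d,\ l<\nu).\tag{3}$$
Copy $j$ is **blind at $c$** if none of its block directions sees $c$.

**Lemma 4.** *Suppose that at every $c\in\{-L,\dots,L\}^p$, at least half of the copies are blind. Then $B_tJ_j=\lambda_t\operatorname{conv}\mathcal U$ for all $t$ and $j$, and the run fails by $\epsilon$.*

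In other words, the computed set is exactly what it would be if waiting were unavailable. The two widths in (3) explain the two exponents. About $\sqrt H$ roofs per coordinate share an angle of order $\epsilon/H$, so each gets an angle of order $\epsilon/H^{3/2}$. A wager of size $H$ outweighs a fee of $\epsilon/H$ unless the direction is neutral toward it to within $\epsilon/H^2$.

## 7 Special Cases

Consider an MDP with two features, as in BMG's gridworld, and ask for a small relative error $\theta=\epsilon/H$. Up to logarithms, the contraction argument asks for $H/\theta$ Gaussian directions, and the true worst-case requirement is $\sqrt H/\theta$. The directions $r_j\mathbf 1^T$, with the $r_j$ evenly spaced on the circle, run exact value iteration for each $r_j$, so $O(1/\theta)$ of them suffice. The growth with the horizon is thus the price of pruning different states with different rewards.

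With a single feature, $N_{\rm Gauss}=N_{\rm best}=(H^2/\epsilon)^{\nu-1}$, which is the rate given by the usual PBVI bound. Gaussian directions lose a power of $1/\epsilon$ only when multiple features and partial observability are both present.

## 8 Related Work

The closest work is BMG's. They prove that the exact backup is a contraction and observe that the pruned backup need not be. They also bound the error of a converged iterate by its Bellman residual divided by $1-\gamma$. They do not relate the error to the number of directions or give lower bounds.

Pineau, Gordon, and Thrun (2006) prove an $O(\delta H^2)$ bound for PBVI, and Smith and Simmons (2005) refine it using reachability. The $\delta_2$ term of Theorem 1 follows the former argument. Theorem 3(a) combines that argument with BMG's observation that rank-one directions reproduce PBVI, and with the Lipschitz dependence of values on rewards used by Barreto et al. (2017). We include it to show that Theorem 3(b) is sharp.

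Backups of convex sets also appear in multi-objective planning (Barrett and Narayanan 2008), and inner approximations from fixed directions appear in repeated games (Judd, Yeltekin, and Conklin 2003). Roijers, Whiteson, and Oliehoek (2015) and Alegre, Bazzan, and da Silva (2022) choose reward weights adaptively, which puts them outside our lower bounds. Kutay, Eryilmaz, and Shroff (2026) give POMDP lower bounds for a different resource, controller memory.

Trading smoothing error against per-step error is a familiar idea. It underlies error estimates for monotone difference schemes (Krylov 2000) and the analysis of follow-the-perturbed-leader (Kalai and Vempala 2005). We apply it in reward space. We know of no earlier bound with exponent $3/2$ for these set-valued backups, and no earlier lower bound on their number of directions.

## 9 Conclusion

We have determined the exponents of horizon and accuracy that govern point-based successor feature sets, both for Gaussian directions and for the best directions fixed in advance. The Gaussian method is more accurate than contraction suggests, but with two or more features it is polynomially more expensive than necessary.

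Two questions remain open here. We do not know the right dependence on $k$ when $\nu\ge2$. And our lower bounds say nothing about directions chosen from the model or from earlier iterates. Theorem 3(b) shows that, for this backup, any further gain in the worst-case exponents must come from such choices.

---

# Supplementary material

## A The error bound

We prove Theorem 1. The formula for $V_t(y,q)$ makes sense for unnormalized $q\ge0$, and is positively homogeneous in each argument.

### The loss from one pruning step

Fix $t,a,o$ and a belief $q$. Write
$$h(y)=V_t(y,T_{ao}q),\qquad\hat h(y)=\max_{S\in S^t_{ao}}y^TSq$$
for the values before and after pruning. The function $h$ is convex, with Lipschitz constant $H\,\mathbf 1^TT_{ao}q$.

Suppose that $i,\mu,y'$ satisfy the second inequality in (1). The columns of any $\psi\in B_t$ have norm at most $H$, so
$$|\langle\mu m_i,\psi T_{ao}\rangle-y'^T\psi T_{ao}q|=|\langle(\mu m_i-y'q^T)T_{ao}^T,\psi\rangle|\le He_{ao}.$$
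The point $S$ retained by $m_i$ therefore satisfies
$$y'^TSq\ge h(y')-2He_{ao}.\tag{4}$$
Writing $y=2y'-(2y'-y)$, we get
$$\hat h(y)\ge y^TSq\ge2h(y')-h(2y'-y)-4He_{ao}.$$
Now use density and rescale. For every $y$ with $|y|\le2$,
$$h(y)-\hat h(y)\le\omega(y)+8He_{ao},\tag{5}$$
where
$$\omega(y)=\max_{|v|\le2\delta_1}\big[h(y)-2h(y+v)+h(y+2v)\big].$$
If $y=0$ or $T_{ao}q=0$, the left side of (5) vanishes, so (5) holds in these cases too.

### Error bound: key step

**Lemma 5.** *If $h:\mathbb R^d\to\mathbb R$ is convex and $\Lambda$-Lipschitz, and $y$ is uniform on a cube $r+[-\rho,\rho]^d$, then $\mathbb E\,\omega(y)\le16d^2\delta_1^2\Lambda/\rho$.*

*Proof.* Fix $y$, and subtract from $h$ a supporting affine function at $y$. The result $\tilde h$ is convex, nonnegative, and zero at $y$. It has the same second differences as $h$. So
$$h(y)-2h(y+v)+h(y+2v)\le\tilde h(y+2v).$$
Let $\tau=4\sqrt d\,\delta_1$. When $|v|\le2\delta_1$, the point $y+2v$ lies in the convex hull of the $2d$ points $y\pm\tau e_\alpha$. Hence $\tilde h(y+2v)$ is at most the sum of $\tilde h$ over those points, and
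$$\omega(y)\le\sum_{\alpha=1}^d\big[h(y+\tau e_\alpha)-2h(y)+h(y-\tau e_\alpha)\big].$$

To average term $\alpha$, hold the other coordinates fixed. Let $G(s)$ be $h(y)-h(y-\tau e_\alpha)$ at $y_\alpha=s$, so that $|G|\le\Lambda\tau$. Over an interval $[s_0,s_1]$ of length $2\rho$, the term integrates to
$$\int_{s_0}^{s_1}[G(s+\tau)-G(s)]\,ds=\int_{s_1}^{s_1+\tau}G-\int_{s_0}^{s_0+\tau}G\le2\Lambda\tau^2.$$
Its average is thus at most $\Lambda\tau^2/\rho$. Summing over $\alpha$ gives the claim. ∎

### Error bound: rest of the proof

Fix a unit $r$ and set $\rho=4d^{3/4}\delta_1\sqrt H$. If $\rho\sqrt d>1$, the claimed bound exceeds $2H$ and holds trivially. Otherwise, let $y$ be uniform on $r+[-\rho,\rho]^d$, so that $|y|\le2$. Define $W_t(q)=\mathbb E\,V_t(y,q)$.

For each action $a$, the backup and (5) give
$$V_{t+1}(y,q)\ge y^TF_aq+\gamma\sum_o\big[V_t(y,T_{ao}q)-\omega_{ao}(y)-8He_{ao}\big],$$
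where $\omega_{ao}$ is the function $\omega$ for the pair $a,o$. Take expectations and apply Lemma 5. The Lipschitz constants sum over $o$ to $H$, so
$$W_{t+1}(q)\ge\max_a\Big[r^TF_aq+\gamma\sum_oW_t(T_{ao}q)\Big]-\ell,\qquad\ell=\frac{16d^2\delta_1^2H}\rho+8H\delta_2.$$
The maximum is the exact Bellman backup for reward $r$. Since $W_0=0$ and $\gamma H+1=H$, induction gives $W_t(q)\ge V^{(t)}(r,q)-H\ell$ for every belief $q$.

Finally, $V_t(r,q)\ge W_t(q)-H\rho\sqrt d$. The total error is at most
$$H\rho\sqrt d+H\ell=8d^{5/4}\delta_1H^{3/2}+8\delta_2H^2.\qquad∎$$

## B Sampling enough directions

**Lemma 6.** *Let $\delta_1,\delta_2\in(0,1]$ and $\theta=\delta_2/k$. The probability that $n$ Gaussian directions are not $(\delta_1,\delta_2)$-dense is at most*
$$AO\,(6/\delta_1)^d(6/\theta)^\nu\exp\big(-n\,\delta_1^{d-1}\theta^{d(\nu-1)}/C\big).$$

*Proof.* Fix a nonzero $T=T_{ao}$. Let $\Pi$ be the orthogonal projection onto its row space, which has dimension $\nu'\le\nu$. Take a $\delta_1/2$-net of unit vectors $y_0\in\mathbb R^d$ and a $\theta/2$-net of unit vectors $u_0$ in the row space. We can do this with at most $(6/\delta_1)^d(6/\theta)^\nu$ pairs $(y_0,u_0)$.

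Call $m$ *good* for a pair if
$$|mu_0|\ge1,\qquad\Big|\frac{mu_0}{|mu_0|}-y_0\Big|\le\frac{\delta_1}2,\qquad\|m(\Pi-u_0u_0^T)\|_F\le\frac\theta2.$$
For Gaussian $m$, the quantities $mu_0$ and $m(\Pi-u_0u_0^T)$ are independent standard Gaussians of dimensions $d$ and $d(\nu'-1)$. So $m$ is good with probability at least $\delta_1^{d-1}\theta^{d(\nu-1)}/C$. By a union bound, outside an event of the stated probability, every pair for every $a,o$ has a good direction.

Now take a unit $y$ and a belief $q$ with $Tq\ne0$. Choose net points $y_0$ near $y$ and $u_0$ near $\Pi q/|\Pi q|$, and let $m_i$ be good for them. Set
$$y'=\frac{m_iu_0}{|m_iu_0|},\qquad\mu=\frac{|\Pi q|}{|m_iu_0|},\qquad Q=\mu m_i\Pi-y'(\Pi q)^T.$$
Then $|y'-y|\le\delta_1$ and $\|Q\|_F\le\theta|\Pi q|\le\theta$. Because $T\Pi=T$ and $T$ is nonnegative,
$$\|(\mu m_i-y'q^T)T^T\|=\|QT^T\|\le\theta\,\mathbf 1^TT\mathbf 1.$$
Take the right side as $e_{ao}$. These numbers sum over $o$ to $\theta k=\delta_2$. ∎

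**Proof of Theorem 2(a).** Apply Lemma 6 and Theorem 1 with $\delta_1=\epsilon/(16d^{5/4}H^{3/2})$ and $\delta_2=\epsilon/(16H^2)$. Then use $|V^{(t)}-V^*|\le\gamma^tH$. ∎

**Proof of Theorem 3(a).** Let the $r_j$ form an $\epsilon/(4H)$-net of the unit sphere, of size $O((H/\epsilon)^{d-1})$. Let the $u_l$ be independent standard Gaussians, and take $C(kH^2/\epsilon)^{\nu-1}\log(2kAOH^2/(\epsilon\zeta))$ of them.

Apply Lemma 6 to the row vectors $u_l^T$, with $d=1$, $\delta_1=1$, and $\delta_2=\epsilon/(4H^2)$. In this case $y=1$ forces $y'=1$. So, with probability at least $1-\zeta$, the product list satisfies (1) with $y'=y=r_j$ for every $j$.

By (4), each backup then loses at most $2H\delta_2$ at reward $r_j$. Induction gives $V_t(r_j,q)\ge V^{(t)}(r_j,q)-2H^2\delta_2$, a loss of $\epsilon/2$. Both value functions are $H$-Lipschitz in the reward, so passing to an arbitrary unit $r$ costs at most another $\epsilon/2$. ∎

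## C Analysis of the trap

We prove Lemma 4. Let $P\subset\mathbb R^d$ be the convex hull of all the points $\phi_c$ and $z_c$. We use four facts about $P$:

- $0=\phi_0\in P$, so $h_P\ge0$.
- $P\mathbf 1^T\subseteq\operatorname{conv}\mathcal U$.
- $U\bar q\in P$ for every $U\in\mathcal U$, by (2).
- $g\in\frac32P$, since $z_0=be_1$ and $b+\Delta<\frac32b$.

Let $Z_j\subseteq\mathcal U$ contain every menu item that maximizes some block direction of copy $j$. Define
$$Y_j=\operatorname{conv}(Z_j\bar q),\qquad Y=\frac1M\sum_jY_j\subseteq P.$$

### Which roofs are retained

Suppose that the roof $z_c\mathbf 1^T$, with $\|c\|_\infty\le L+1$, maximizes a nonzero block direction $X$ over $\mathcal U$. Let $w=X\mathbf 1$. Comparing the roof with its floor gives $w_1\ge0$. Comparing it with the roofs at $c\pm e_\alpha$ gives
$$|w_{\alpha+1}-(x_\alpha+\delta c_\alpha)w_1|\le\delta w_1/2.$$
Comparing it with its bets gives
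$$|X_{\alpha l}-\bar q_lw_\alpha|\le\sigma w_1.$$
If $w_1=0$, these inequalities force $w=0$ and then $X=0$. So $w_1>0$, and $X$ sees every $c^*\in\{-L,\dots,L\}^p$ with $\|c-c^*\|_\infty\le1$.

Consequently, if copy $j$ is blind at $c^*$, every roof in $Z_j$ has $\|c-c^*\|_\infty\ge2$.

### Trap: key step

We claim that pruning loses something in every direction where waiting would help:
$$y\cdot g>h_P(y)\quad\Longrightarrow\quad y_1>0,\quad y\cdot g\le h_P(y)+\Delta y_1,\quad h_Y(y)\le h_P(y)-\tfrac\eta2y_1.\tag{6}$$

Since $h_P\ge0$, the hypothesis gives $y_1>0$. Rescale so that $y=(1,x+\delta\xi)$ for some $\xi\in\mathbb R^p$. Then
$$y\cdot g=b+\Delta,\qquad y\cdot z_c=b+\tfrac\eta2\big(|\xi|^2-|\xi-c|^2\big).$$
Taking $c=0$ gives $h_P(y)\ge b$, which is the second conclusion.

If some $|\xi_\alpha|\ge L$, then $c=L\operatorname{sign}(\xi_\alpha)e_\alpha$ gives $h_P(y)\ge b+\eta L^2/2=b+\Delta$. This contradicts the hypothesis. So a nearest integer point $c^*$ to $\xi$ lies in $\{-L,\dots,L\}^p$.

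Let copy $j$ be blind at $c^*$, and take $U\in Z_j$ with index $c$. There are two cases.

- If $U$ is a floor or a bet, then $y^TU\bar q\le y\cdot z_c-\eta$. For a floor this is (2), and for a bet it follows from $E_{\alpha l}\bar q=0$.
- If $U$ is a roof, some coordinate has $|\xi_\alpha-c_\alpha|\ge3/2$, while $|\xi_\alpha-c^*_\alpha|\le1/2$. In no coordinate is $c$ closer to $\xi$ than $c^*$ is. So $y\cdot z_c\le y\cdot z_{c^*}-\eta$.

Thus $h_{Y_j}(y)\le h_P(y)-\eta$ for at least half of the copies, and $h_{Y_j}(y)\le h_P(y)$ for the others. Averaging proves (6).

### Trap: rest of the proof

We show by induction that $B_tJ_j=\lambda_t\operatorname{conv}\mathcal U$ for all $j$. At $t=0$ both sides are $\{0\}$.

The payout states and the sink form a closed set in which actions have no effect. So every matrix in $B_t$ has the exact $t$-step features in those columns, whatever is pruned. It follows that exit $U$ contributes exactly $\lambda_tU$ to $B_tJ_j$. It remains to show that the contribution of waiting lies in $\lambda_tP\mathbf 1^T$. At $t=1$ this contribution is $\{0\}$.

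Let $t\ge2$. By the inductive hypothesis, the points retained from $B_{t-2}J_j$ lie in $\lambda_{t-2}\operatorname{conv}Z_j$. Hence
$$B_{t-1}J'_j\subseteq\frac{1-\beta}\gamma\,g\mathbf 1^T+\gamma\lambda_{t-2}\operatorname{conv}Z_j.$$
Pruning again on entry to the relay block can only shrink this set. Waiting averages over the copies and redraws the hidden value, so its contribution lies in $[(1-\beta)g+\beta\lambda_{t-2}Y]\mathbf 1^T$. We must therefore check that
$$(1-\beta)g+\beta\lambda_{t-2}Y\subseteq\lambda_tP.\tag{7}$$
We use the identity
$$\lambda_t=(1-\beta)(1+\beta^{t-1})+\beta\lambda_{t-2}.$$

*Early iterations.* If $\beta^{t-1}\ge1/2$, then $g\in\frac32P\subseteq(1+\beta^{t-1})P$. Together with $Y\subseteq P$, this gives (7).

*Late iterations.* Otherwise $\beta\lambda_{t-2}=\beta-\beta^{t-1}>1/4$, since $H\ge16$. We compare support functions in each direction $y$. If $y\cdot g\le h_P(y)$, the required inequality follows from $Y\subseteq P$ and $h_P\ge0$. If not, (6) bounds the support function of the left side of (7) by
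$$(1-\beta+\beta\lambda_{t-2})\,h_P(y)+\big[(1-\beta)\Delta-\eta/8\big]y_1.$$
Since $(1-\beta)\Delta<\eta L^2/H\le\eta/16$, this is strictly less than $\lambda_th_P(y)$. This proves (7) and completes the induction.

To see that the run fails, take $r=(1,x)$ and $q=J_1\bar q$. Then $h_P(r)=b$, so $V_t(r,q)=\lambda_tb\le b$. On the other hand, $V^*(r,q)\ge r\cdot g=b+\Delta$.

The computed value of waiting is strictly below $\lambda_tb$ at every $t\ge1$. At $t=1$ it is zero. In the early iterations, strictness follows from $r\cdot g<\frac32b$, and in the late iterations it was shown above. So the action read off is an exit, whose true value is at most $b$. Dividing by $|r|\le\sqrt d$ leaves both losses at least $\Delta/\sqrt d=\epsilon$. ∎

## D The lower bounds

**Proof of Theorem 2(b).** Use the trap with $x=0$ and uniform $\bar q$. A block direction $X$ is a standard Gaussian matrix. The linear map from $X$ to the $d\nu$ numbers
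$$w_\alpha,\qquad X_{\alpha l}-\bar q_lw_\alpha\qquad(\alpha\le d,\ l<\nu)$$
is invertible and depends only on $d$ and $\nu$. So, given $w_1$, the other $d\nu-1$ numbers have joint density at most $C$.

Condition (3) confines them to a box of volume $(3\delta w_1)^{d-1}(2\sigma w_1)^{d(\nu-1)}$. Averaging over $w_1$, the probability that $X$ sees a given $c$ is
$$O\big(\delta^{d-1}\sigma^{d(\nu-1)}\big)=O(1/N_{\rm Gauss}).$$
With a large enough constant in the theorem, a given copy therefore fails to be blind at $c$ with probability at most $\pi=\frac14H^{-2d/M}$.

Different copies use disjoint columns of the $m_i$, so they are independent. The probability that more than half of them fail to be blind at $c$ is at most $2^M\pi^{M/2}=H^{-d}$. There are $(2L+1)^{d-1}\le H^{d-1}$ choices of $c$. So Lemma 4 applies with probability at least $1-1/H$. ∎

**Proof of Theorem 3(b).** Use the trap with $M=1$. Let $x$ range over the grid of spacing $6L\delta$ in $[0,1]^{d-1}$. Let the first $\nu-1$ coordinates of $\bar q$ range over the grid of spacing $3\sigma$ in $[0,1/\nu]^{\nu-1}$, with the last coordinate making the sum 1. This gives
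$$N\ge(6L\delta)^{-(d-1)}(3\nu\sigma)^{-(\nu-1)}=\Omega(N_{\rm best})$$
environments on a common state space. A list has the same block directions in all of them.

If a block direction $X$ sees any $c$ in the environment $(x,\bar q)$, then (3) gives $w_1>0$ and
$$|w_{\alpha+1}/w_1-x_\alpha|\le(L+\tfrac32)\delta<3L\delta,\qquad|X_{1l}/w_1-\bar q_l|\le\sigma$$
for all $\alpha\le p$ and $l<\nu$. At most one grid pair $(x,\bar q)$ satisfies these inequalities.

So, for any list of $n\le N/2$ directions, the single copy is blind at every $c$ in at least half of the environments. By Lemma 4, the run fails by $\epsilon$ in each of them. Averaging over the distribution of lists, some fixed environment has failure probability at least $1/2$. ∎
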